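# A Population-Independent Bound on the Losses in the Minority Game with Evolving Pure Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an evolving minority game in which each of $N$ agents follows or opposes a fixed strategy of memory $m$. On bankruptcy he reverses this choice with a fixed probability $q\in(0,1)$. For any strategies, and for real or random histories, the long-run mean excess of losers over winners is almost surely at most the rank $r$ of the matrix $(1-2d_{ij})$, where the $d_{ij}$ are the Hamming distances between the strategies. This excess, the waste, is thus at most $2^m$, however large $N$ is. For fixed bankruptcy level and $q$ it is also $O(r^{2/3})$. With random histories in the reduced strategy space it is at most $2^{m/2}$. This is optimal up to a constant factor for typical assignments of strategies when $N\ge 2^m$. The method also applies to the adaptive game, with a fixed number of random strategies per agent and $N/2^m$ large. There, private mutations of all virtual scores, of any fixed small size, reduce the waste to $O(2^{m/2})$ with high probability. In all these bounds time tends to infinity at fixed $N$.

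## 1 Introduction

When buyers and sellers come to a market in unequal numbers, the larger side trades on worse terms. The imbalance measures how poorly the traders coordinate. If $N$ traders toss coins, it is of order $\sqrt N$. If they learn from a common record of past prices, it can be much larger, because they draw the same conclusions at the same time.

The minority game [1] isolates this effect. Agents repeatedly choose between two sides, and those on the smaller side win. D'hulst and Rodgers [2] analysed it through the Hamming distances between strategies. They found that adaptive agents do worse than agents tied to one strategy, traced this to the mechanism of adaptation that all agents share, and proposed evolution as the remedy. In their evolving model most agents end up using essentially one strategy, a state which they identify as the best. Their formula gives that state the success rate of coin tossing.

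We prove that evolution among such pure strategies does far better than coin tossing in a large population. If every agent keeps to a strategy or to its opposite until he is bankrupt, and then chooses between the two at random, the long-run imbalance is bounded by a number that does not depend on $N$. No agent needs to know $N$, the size of the imbalance, or anything about the others. The reason is geometric. Agents whose strategies are linearly dependent can be close to bankruptcy together only when a certain martingale is close to zero, and their mutations drive it away from zero.

Sec. 2 defines the game. Sec. 3 proves that the long-run imbalance is at most the dimension $r\le 2^m$ spanned by the strategies. Sec. 4 improves this for long memories, to order $r^{2/3}$ in general and to $\sqrt r$ for random histories in the reduced strategy space. It also shows that the last bound is typically of the best possible order when $N\ge2^m$. Sec. 5 takes up the proposal of [2] to let the selection of strategies evolve in the adaptive game. Mixed strategies with the reflecting mutation rule of [2] are not covered by our theorems.

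## 2 The model

There are $N=2k+1$ agents. In round $t=0,1,\dots$ agent $i$ chooses a side $a_i(t)=\pm1$. Put $A(t)=\sum_i a_i(t)$. The winning side is $w(t)=-\operatorname{sign}A(t)$, and agent $i$ gains $g_i(t)=a_i(t)w(t)$. The gains add up to $-|A(t)|$. We call

$$\overline A=\limsup_{T\to\infty}\frac1T\sum_{t<T}|A(t)|$$

the *waste*. The success rate, defined as the lower limit of the time-averaged fraction of winners, is

$$\tau=\frac12-\frac{\overline A}{2N}.$$

Always $\overline A\ge1$, so the maximum success rate is $k/(2k+1)$. Coin tossing gives $\overline A\sim\sqrt{2N/\pi}$.

The agents see a history $\mu(t)$ taking $P=2^m$ values. The *real* history is the list of the last $m$ winning sides. A *random* history, as in [3], is drawn uniformly and independently in each round. Our statements hold for both unless we say otherwise.

A strategy is a function $\sigma$ from histories to $\{\pm1\}$, which we regard as a vector of $\mathbb R^P$. If $d_{ij}$ is the fraction of histories on which $\sigma_i$ and $\sigma_j$ differ, then

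$$1-2d_{ij}=\frac{\sigma_i\cdot\sigma_j}{P}.$$

The rank $r$ of this matrix is therefore the dimension spanned by the strategies, and $r\le\min(N,P)$. The *reduced strategy space* [1] consists of the $P$ orthogonal Walsh functions and their opposites. Its distances are $0$, $1/2$ and $1$.

In the evolving game of [2], a variant of that of Johnson *et al.* [4], agent $i$ holds one strategy $\sigma_i$. He follows it with probability $p_i$, his gene, and opposes it otherwise. When he has made a net loss of $K\ge1$ points since his last mutation, he changes $p_i$.

A waste independent of $N$ requires almost all genes to be nearly pure. Indeed, with $V=\sum_ip_i(1-p_i)$, and conditionally on the past and the current history,

$$\mathbb E|A|\ge\tfrac12\sqrt V. \tag{1}$$

This is trivial for $V<1$. Otherwise $X=A-\mathbb EA$ has $\mathbb EX^2=4V$ and $\mathbb EX^4\le48V^2+16V\le64V^2$. Hence $2\mathbb E|A|\ge\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt V$.

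We accordingly study the *pure game*, in which $e_i=2p_i-1$ takes only the values $\pm1$. Its rules are as follows.

- Agent $i$ plays $a_i(t)=e_i(t)\,\sigma_i(\mu(t))$.
- His wealth starts at $y_i(0)=K$ and changes by $g_i(t)$ in round $t$.
- If it reaches $0$, he *mutates*. His wealth is reset to $y_i(t+1)=K$, and $e_i$ is reversed with probability $q\in(0,1)$, independently of everything else.

The strategies, the initial signs and the initial history are arbitrary.

The game with mixed genes was simulated by Lo *et al.* [5], who found fluctuations below those of coin tossing. Yuan and Chen [6] simulated the replacement of bankrupt agents by agents with fresh strategies, and observed a strong suppression of herding. Reents, Metzler and Kinzel [7] obtained a loss of order one by letting losers change side with a probability of order $1/N$. Marsili, Challet and Zecchina [8] found small fluctuations for agents who correct for their own market impact. We know of no earlier proof of a bound independent of $N$ for the bankruptcy rule.

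## 3 Success rates

Let $D(T)$ be the total number of mutations in the first $T$ rounds. Each mutation adds $K$ to the total wealth, which stays positive. Hence

$$\sum_{t<T}|A(t)|\le K D(T)+NK, \tag{2}$$

and it suffices to count mutations.

The virtual score of $\sigma_i$ is $U_i(t)=\sum_{t'<t}\sigma_i(\mu(t'))w(t')$. A linear relation between strategies passes to their virtual scores:

$$\sum_jc_j\sigma_j=0\quad\Longrightarrow\quad\sum_jc_jU_j(t)=0\ \text{ for all }t. \tag{3}$$

Define the *threshold* of agent $i$ by

$$\theta_i=U_i-e_i(y_i+\kappa),\qquad \kappa=\frac{K(1-2q)}{2q}.$$

For $q=1/2$ this is the value of $U_i$ at which he will go bankrupt. In a round without mutation, $y_i$ changes by $e_i$ times the change of $U_i$, so $\theta_i$ does not move. At a mutation from $e_i$ to $e_i'$ it jumps by $e_i\kappa-e_i'(K+\kappa)$, with the following two possibilities.

| new sign | probability | jump of $\theta_i$ |
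|---|---|---|
| $e_i$ | $1-q$ | $-e_iK$ |
| $-e_i$ | $q$ | $e_iK(1-q)/q$ |

The jump has mean zero, size at most $K/q$, and variance

$$v=K^2(1-q)/q .$$

Let $\mathcal G_t$ contain everything up to the outcome of round $t$, but not the random choices in the mutations that follow it. The $\theta_i(t)$ are $\mathcal G_t$-martingales, and their increments are independent given $\mathcal G_t$. This is so whatever the outcomes are.

We need a standard estimate of local time.

**Lemma 1.** *Let $Z_t$ be a martingale with increments bounded by $b$ and conditional variances $v_t=\mathbb E[(Z_{t+1}-Z_t)^2\mid\mathcal G_t]$. For $\lambda>0$,*

$$\mathbb E\sum_{t<T}v_t\mathbf 1_{\{|Z_t|\le\lambda\}}\le2(\lambda+b)\Big(\mathbb E\sum_{t<T}v_t\Big)^{1/2}\le2(\lambda+b)\,b\sqrt T .$$

*Proof.* Let $f(z)=z^2$ for $|z|\le\lambda+b$, continued along its tangents. Then $f$ is convex and $2(\lambda+b)$-Lipschitz. The conditional mean of $f(Z_{t+1})-f(Z_t)$ is nonnegative, and it equals $v_t$ when $|Z_t|\le\lambda$. So the left side is at most $2(\lambda+b)\,\mathbb E|Z_T-Z_0|$. Apply the Cauchy–Schwarz inequality. ∎

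Call a nondecreasing count $J(T)$ *negligible* if $\mathbb EJ(T)=O(\sqrt T)$, with a constant that may depend on everything but $T$. Then $J(T)/T\to0$ almost surely, by Markov's inequality and the Borel–Cantelli lemma along the powers of $2$.

Fix $n\ge1$ and cut time into consecutive blocks of $n$ rounds. An agent is *exposed* in a block if his wealth at its start is at most $n$. Only exposed agents can mutate during the block. An exposed agent is *redundant* if his strategy lies in the span of the strategies of the other exposed agents, and *essential* otherwise. The essential agents are known at the start of the block. Their strategies are linearly independent, so there are at most $r$ of them.

**Lemma 2.** *For each $n$, the number of mutations made by redundant agents is negligible.*

*Proof.* Take a set $E$ of agents and $i\in E$ such that $\sigma_i$ is in the span of the other strategies in $E$. Fix a relation $\sum_{j\in E}c_j\sigma_j=0$ with $c_i=1$. By (3), the martingale $Z=\sum_{j\in E}c_j\theta_j$ satisfies

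$$Z_t=-\sum_{j\in E}c_j\,e_j(t)\,(y_j(t)+\kappa).$$

Throughout a block whose exposed set is $E$, we have $y_j\le2n+K$ for all $j\in E$. Thus $|Z_t|\le\lambda$ there, with $\lambda=(2n+K+|\kappa|)\sum_j|c_j|$.

In any round in which $i$ goes bankrupt, $v_t\ge v$. By Lemma 1, the mutations of $i$ in blocks with exposed set $E$ are negligible. There are only finitely many pairs $(E,i)$. ∎

**Theorem 1.** *In the pure game, for all $N$, $m$, $K$, $q\in(0,1)$ and all strategies, almost surely*

$$\overline A\le r\le2^m,\qquad\text{that is,}\qquad\tau\ge\frac12-\frac r{2N}.$$

*For every fixed $n$, the fraction of blocks of $n$ rounds in which more than $r$ agents mutate tends to zero almost surely.*

*Proof.* A block in which more than $r$ agents mutate contains a mutation by a redundant agent. This gives the second statement.

For the first, take $n=K$. Two mutations of one agent are at least $K$ rounds apart, so the essential agents make at most $r$ mutations per block. Hence $D(T)\le r\lceil T/K\rceil+J(T)$ with $J$ negligible. Now use (2). ∎

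For fixed memory the success rate is thus $1/2-O(1/N)$, against $1/2-\Theta(N^{-1/2})$ for coin tossing. If all distances are $0$ or $1$, then $r=1$ and the maximum rate $k/(2k+1)$ is attained exactly. Randomness in the mutation is necessary: for $q=0$ or $q=1$, initially identical agents act together for ever and $\overline A=N$.

The theorem is a dynamical counterpart of a fact behind the Shapley–Folkman lemma and vector balancing [9]. In balancing vectors that span $r$ dimensions, all but $r$ of the coefficients can be given extreme values. Here the agents bring this about without any computation.

The transient depends on $N$. In the reduced strategy space it is at most polynomial. There Lemma 2 needs only the relations $\sigma_i=\pm\sigma_j$, of which there are at most $N^2$. With $n=K$, Lemma 1 applies to each with $\lambda=7K/q$, $b=2K/q$ and $\sum_{t<T} v_t\le2v\lceil T/K\rceil$. So for $T\ge K$,

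$$\mathbb E\,\frac1T\sum_{t<T}|A(t)|\le r+C_qN^2\sqrt{K/T},$$

where $C_q$ depends only on $q$.

The population need not start in a pure state.

**Corollary 1.** *Allow any initial genes in $[0,1]$. Let a bankrupt agent with $0<p_i<1$ draw his new gene uniformly from $[p_i-R/2,\,p_i+R/2]$, where $R>0$ and a value outside $[0,1]$ is moved to the nearer endpoint. Let pure agents mutate as before. Then almost surely $\overline A\le r$, and eventually $\sum_ip_i(1-p_i)\le4r^2$.*

*Proof.* A random walk leaves $(0,1)$ after finitely many steps. So almost surely mixed agents mutate only finitely often, and $V$ is eventually equal to a constant $V_\infty$.

Define exposure only for agents who are pure at the start of a block. In Lemma 2, start $Z$ when all members of $E$ have become pure. This is permitted because Lemma 1 does not involve the starting value. Finitely many mutations are left uncounted, so $\overline A\le r$ as before. Finally, (1) and the strong law for bounded martingale differences give $\frac12\sqrt{V_\infty}\le\overline A$. ∎

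## 4 The minority game with a long memory

Theorem 1 beats coin tossing when $2^m$ is small compared with $\sqrt N$. It allows every essential agent to lose every round. To do better, we use the fact that the agents interact only through one bit per round. Once the outcomes are prescribed, they evolve independently.

**Lemma 3.** *Condition on everything before a block of $n$ rounds, and let $S$ be a set of agents determined by that past. Let $D_i$ be the number of mutations of agent $i$ in the block. Suppose that each agent, started from any state and fed any prescribed sequence of at most $n$ histories and outcomes, makes at most $M$ mutations on average, where $M>0$. Then*

$$\mathbb E\sum_{i\in S}D_i\le3\lceil2M\rceil\,(n+|S|).$$

*Proof.* Give each agent his own independent random variables for each round. If the histories are random, condition also on those of the block. A word $\omega\in\{\pm1\}^n$ of outcomes then determines all histories in the block.

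Let $D_i(\omega)$ be the count of agent $i$ when he is fed $\omega$. For fixed $\omega$ these counts are independent. The true $D_i$ is $D_i(\omega)$ evaluated at the word that actually occurs.

Put $\ell=\lceil2M\rceil$. Markov's inequality gives $\mathbb P(D_i(\omega)\ge\ell)\le1/2$. Restarting each time the count reaches a multiple of $\ell$, as in Khasminskii's lemma, gives $\mathbb P(D_i(\omega)\ge j\ell)\le2^{-j}$. Therefore

$$\mathbb E\,(3/2)^{D_i(\omega)/\ell}\le\sum_{j\ge0}2^{-j-1}(3/2)^{j+1}=3 .$$

By Jensen's inequality, and summing over all words,

$$(3/2)^{\mathbb E\sum_{i\in S}D_i/\ell}\le\sum_\omega\prod_{i\in S}\mathbb E\,(3/2)^{D_i(\omega)/\ell}\le2^n3^{|S|}.$$

The claim follows because $(3/2)^3>3$. ∎

A prescribed sequence cannot keep up with a threshold that moves at random. Write $\gamma=(q(1-q))^{-1/3}$.

**Lemma 4.** *An agent of the pure game, started from any state and fed any prescribed sequence of at most $Kn'$ histories and outcomes, makes at most $6\gamma\,n'^{2/3}$ mutations on average.*

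*Proof.* Extend the sequence to length $Kn'$ and divide it into $n'$ intervals of $K$ rounds. Each interval contains at most one mutation. Let $\pi_j$ be the probability that interval $j$ contains one, and put $M=\sum_j\pi_j$.

Run two independent copies of the agent from the same state on the same sequence. Let $Z$ be the difference of their thresholds. Its increments are at most $2K/q$, and $\mathbb E\sum_t v_t=2Mv$.

With probability $\pi_j^2$ both copies mutate in interval $j$. In that case, at the start of the round of the earlier mutation, both have wealth at most $K$. They share the same virtual score, so in that round $|Z_t|\le2(K+|\kappa|)\le3K/q$ and $v_t\ge v$. Lemma 1 gives

$$v\sum_j\pi_j^2\le\frac{10K}{q}\sqrt{2Mv},\qquad\text{or}\qquad\sum_j\pi_j^2\le10\sqrt{\frac{2M}{q(1-q)}} .$$

Since $M^2\le n'\sum_j\pi_j^2$, we obtain $M^3\le200\,\gamma^3n'^2$. ∎

**Theorem 2.** *In the pure game, for all strategies and for real or random histories, almost surely*

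$$\overline A\le125\left(\frac{Kr^2}{q(1-q)}\right)^{1/3}.$$

*Proof.* If $r<K$, this follows from Theorem 1. Otherwise take $n'=\lceil r/K\rceil\le2r/K$ and $n=Kn'\ge r$.

Apply Lemmas 3 and 4 to the essential agents of a block. Given the past, they make on average at most $6n\cdot13\gamma n'^{2/3}$ mutations. The strong law for bounded martingale differences, Lemma 2 and (2) now give

$$\overline A\le78\,K\gamma\,(2r/K)^{2/3}\le125\,\gamma K^{1/3}r^{2/3}.\qquad∎$$

For fixed $K$ and $q$, the population therefore beats coin tossing as soon as $2^m\le cN^{3/4}$, for a constant $c>0$ depending only on $K$ and $q$. Whatever the memory, the waste is $O(N^{2/3})$.

When the histories are random, the distances themselves give a bound. Define

$$\Gamma^2=\max_{S,\,\varepsilon}\ \sum_{i,j\in S}\varepsilon_i\varepsilon_j(1-2d_{ij}),$$

where $S$ runs over the sets of agents with linearly independent strategies and $\varepsilon_i=\pm1$.

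**Theorem 3.** *In the pure game with random histories, $\overline A\le\Gamma$ almost surely. In the reduced strategy space, $\Gamma=\sqrt r\le\sqrt P$. If $N\ge P$ and the strategies are independent and uniform in the full space, then $\Gamma\le2\sqrt{P\ln(24N/P)}$ with probability at least $1-3^{-P}$.*

*Proof.* Just before $\mu(t)$ is drawn, the coming outcome is a known function $\hat w_t(\mu)=\pm1$ of the history. The conditional mean gain of agent $i$ is then $b_i(t)=e_i(t)\,\sigma_i\cdot\hat w_t/P$. Let $S$ be the set of essential agents of the block. For suitable signs $\varepsilon_i$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in S}|b_i(t)|=\frac1P\,\hat w_t\cdot\sum_{i\in S}\varepsilon_i\sigma_i\le\Gamma .$$

Suppose $i$ mutates in the block. Just after his last mutation there, his wealth is $K$. So $KD_i$ is at most $K$ plus his net loss from the start of the block to that moment.

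This loss is at most $\sum_t|b_i(t)|$ plus the largest absolute partial sum of $g_i(t)-b_i(t)$ in the block. By Doob's inequality the last term has mean at most $2\sqrt n$. Given the past, therefore,

$$K\,\mathbb E\sum_{i\in S}D_i\le n\Gamma+r(K+2\sqrt n).$$

As in Theorem 2, $\overline A\le\Gamma+r(K+2\sqrt n)/n$ almost surely. Let $n\to\infty$.

In the reduced space, linearly independent strategies are orthogonal, so $\Gamma^2=r$.

For random strategies, note that a sum $X$ of at most $h$ independent fair signs satisfies

$$\mathbb E\,e^{X^2/4h}\le\sqrt2 . \tag{4}$$

For fixed $(S,\varepsilon)$ with $|S|\le P$, the $P$ coordinates of $\sum_{i\in S}\varepsilon_i\sigma_i$ are independent sums of this kind, with $h=P$. Their mean square thus exceeds $x$ with probability at most $2^{P/2}e^{-x/4}$. There are at most $(2eN/P)^P$ such pairs. Take $x=4P\ln(24N/P)$ and use $2\sqrt2\,e/24<1/3$. ∎

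In the reduced space, no way of choosing the signs can do essentially better.

**Theorem 4.** *Let $N\ge P$, and draw the strategies independently and uniformly from the reduced space. With probability at least $1-2^{1-P/2}$, every choice of signs $e_i$ satisfies*

$$\frac1P\sum_\mu\Big|\sum_ie_i\sigma_i(\mu)\Big|\ge\frac{\sqrt P}{200}.$$

*On this event, with random histories, any rule that chooses the signs before the history is drawn has $\overline A\ge\sqrt P/200$ almost surely.*

*Proof.* Put $a=\sqrt P/200$. Since $N$ is odd, we may assume $a>1$. Let $\chi_c$ be the Walsh functions, and let $n_c$ be the number of agents holding $\pm\chi_c$. Then

$$F:=\sum_ie_i\sigma_i=\sum_cM_c\chi_c,\qquad M_c\equiv n_c\pmod 2 .$$

We show that few parity vectors are compatible with $P^{-1}\sum_\mu|F(\mu)|\le a$. We use Maurey's sampling argument [10].

Suppose this inequality holds. Let the random vector $Y$ equal $a\operatorname{sign}F(\mu)\,(\chi_c(\mu))_c$ with probability $|F(\mu)|/(Pa)$, for each $\mu$, and equal $0$ otherwise. Then $\mathbb EY_c=M_c$ and $|Y_c|\le a$.

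Average $L=\lfloor P/50\rfloor\ge P/100$ independent copies of $Y$, and round each coordinate to a nearest integer. By Chebyshev's inequality, a given coordinate differs from $M_c$ with probability at most $4a^2/L\le1/100$. Some sample therefore gives at most $P/100$ wrong coordinates.

Each sample is a multiset of size $L$ drawn from a fixed list of $2P+1$ vectors. The number of compatible parity vectors is thus at most

$$\binom{2P+L}{L}\sum_{j\le P/100}\binom Pj\le(101e)^{P/50}(100e)^{P/100}\le2^{P/4}.$$

By Fourier inversion on $\{0,1\}^P$, the vector $(n_c \bmod 2)_c$ takes any given value with probability at most

$$2^{-P}\sum_j\binom Pj\Big|1-\frac{2j}P\Big|^N\le2^{1-P}(1+e^{-2N/P})^P\le2^{1-4P/5}.$$

Multiplying the two bounds proves the first statement. The second follows from the martingale strong law. ∎

In this setting, the waste of the evolving population lies between $2^{m/2}/200$ and $2^{m/2}$. It is within a constant factor of what a central planner assigning the signs could achieve.

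## 5 The minority game with evolving adaptive agents

We return to the game of Challet and Zhang [1]. Agent $i$ holds $s\ge2$ strategies $\sigma_{i\alpha}$, with virtual scores $U_{i\alpha}$, and uses the one with the highest score. Simulations and crowd arguments [2, 11] indicate that, for fixed $m$, the waste is proportional to $N$.

To let the method of selection evolve, give each agent private handicaps $h_{i\alpha}$, initially zero. He uses a strategy with the highest adjusted score

$$\tilde U_{i\alpha}=U_{i\alpha}+h_{i\alpha},$$

and breaks ties in a fixed order. When he mutates, each of his handicaps receives an independent increment, uniform on $[-R/2,R/2]$, where $0<R\le1$. We consider two rules.

- **(L)** After each round, the losers mutate.
- **(A)** After each round, all agents mutate.

For one agent, rule (A) is a version of the random-walk perturbation of Devroye, Lugosi and Neu [12]. We borrow their device of bounding regret by the number of changes of leader. Their bounds concern one player facing a prescribed sequence, whereas we need a bound on the sum over all agents that does not grow with $N$. Wong, Lim and Gao [13] studied fixed handicaps and found that their diversity reduces the fluctuations.

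Let $\rho\le P$ be the dimension spanned by the differences $\sigma_{i\alpha}-\sigma_{i\beta}$. Let

$$\mathcal C=\sum_i\operatorname{conv}\{\sigma_{i1},\dots,\sigma_{is}\}\subset\mathbb R^P .$$

This set contains the total action of every assignment of one permanent strategy to each agent.

**Theorem 5.** *For any strategies, and for real or random histories, almost surely every $x\in\mathcal C$ satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\big(|A(t)|-|x(\mu(t))|\big)\le B,$$

*where $B=3\rho$ under rule (L), and $B=\min(3\rho,\ 700\,s\sqrt\rho/R)$ under rule (A).*

*Proof.* Say that an agent *switches* in a round if the strategy he used is strictly overtaken at its end. The difference of two adjusted scores changes by at most $3$ per round. Under either rule, an agent can switch only in a round in which he mutates. Indeed, a winner who does not mutate sees his strategy gain the largest possible amount.

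The increment of $\max_\alpha\tilde U_{i\alpha}$ in a round is the sum of three terms:

- the gain $g_i(t)$;
- the increment of the handicap of the strategy used;
- a term in $[0,3]$ that vanishes unless the agent switches.

The sum over time of the second term is a martingale with bounded increments, and so is each $h_{i\alpha}$. They are all $o(T)$ almost surely. Let $W(T)$ be the total number of switches. Summing over rounds and agents gives

$$\sum_i\max_\alpha U_{i\alpha}(T)\le-\sum_{t<T}|A(t)|+3W(T)+o(T).$$

For $x\in\mathcal C$, the left side is at least $\sum_{t<T}x(\mu(t))w(t)\ge-\sum_{t<T}|x(\mu(t))|$. It remains to show that $\limsup3W(T)/T\le B$.

Use blocks of length $n$. Call agent $i$ exposed if his two leading strategies $\alpha_i,\beta_i$ are within $3n$ of each other, in adjusted score, at the start of the block. Other agents cannot switch during the block. Define redundant and essential agents as in Sec. 3, using the vectors $\delta_i=\sigma_{i\alpha_i}-\sigma_{i\beta_i}$. There are at most $\rho$ essential agents.

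Fix an exposed set $E$, its leading pairs, and a relation $\sum_{j\in E}c_j\delta_j=0$ with $c_i=1$. By (3),

$$Z=\sum_{j\in E}c_j(h_{j\alpha_j}-h_{j\beta_j})=\sum_{j\in E}c_j(\tilde U_{j\alpha_j}-\tilde U_{j\beta_j}).$$

The first expression is a martingale with bounded increments. The second is at most $6n\sum_j|c_j|$ in absolute value throughout any block with these data. Whenever $i$ mutates, $v_t\ge R^2/6$. There are finitely many choices of data, so Lemma 1 shows that the switches of redundant agents are negligible. Each essential agent switches at most once per round. This gives the bound $3\rho$.

Now take rule (A) and $\rho\ge1$. Feed one agent a prescribed sequence, starting from any state. A switch in round $t$ requires that, at its start, some adjusted score be within $3$ of the maximum of the others.

After $t\ge1$ rounds the adjusted scores are independent. Each is a constant plus a sum of $t$ uniform variables, and such a sum has density at most $\sqrt2/(R\sqrt t)$ by Ball's theorem [14]. The mean number of switches in at most $n$ rounds is therefore at most

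$$1+\sum_{t=1}^{n-1}\frac{6\sqrt2\,s}{R\sqrt t}\le\frac{18s\sqrt n}{R}.$$

The proof of Lemma 3 applies unchanged to switches. With $n=\rho$, it shows that, given the past, the essential agents switch on average at most $6n\cdot37s\sqrt\rho/R$ times in a block. The martingale strong law gives $\limsup3W(T)/T\le666\,s\sqrt\rho/R$. ∎

Along the histories that actually occur, the population thus does as well as the best permanent assignment of strategies, up to $B$ points per round in total. In a crowded game the comparison term can be taken to be zero.

**Corollary 2.** *Let all the strategies be independent and uniform, and let $P\le10^{-5}N$. With probability at least $1-2e^{-10^{-5}N}$ over the strategies, the following holds almost surely, for real or random histories. Under rule (L), $\overline A\le3\cdot2^m$. Under rule (A), $\overline A\le700\,s\,2^{m/2}/R$.*

*Proof.* We show that $0\in\mathcal C$. By separation, it suffices that $\sum_i\max_\alpha\sigma_{i\alpha}\cdot z\ge0$ for every unit vector $z$. Put

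$$\eta_i=\tfrac12(\sigma_{i1}+\sigma_{i2}),\qquad\xi_i=\tfrac12(\sigma_{i1}-\sigma_{i2}),\qquad f_i(z)=\min(|\xi_i\cdot z|,1).$$

The sum in question is at least $\sum_if_i(z)-\|\sum_i\eta_i\|$.

The variable $\xi_i\cdot z$ has second moment $1/2$ and fourth moment at most $3/4$. The Paley–Zygmund inequality therefore gives $\mathbb Ef_i(z)\ge1/24$.

Let $G=\sup_z\sum_i(\mathbb Ef_i(z)-f_i(z))$. The symmetrization and contraction inequalities [15] give $\mathbb EG\le2\,\mathbb E\|\sum_i\xi_i\|\le\sqrt{2NP}$. Changing one agent changes $G$ by at most $1$. By the bounded differences inequality [15], $G\le\sqrt{2NP}+N/100$ except with probability $e^{-N/5000}$.

By (4) with $h=2N$, we have $\|\sum_i\eta_i\|\le N/100$ except with probability $2^{P/2}e^{-N/20000}$. Finally, $1/24>1/50+\sqrt{2\cdot10^{-5}}$. ∎

The order $2^{m/2}$ in Theorem 5 cannot be improved in general. Give each agent a strategy and its opposite, drawn as in Theorem 4, and use random histories. Then $0\in\mathcal C$, while Theorem 4 bounds the waste from below.

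## 6 Conclusions

The rank of the matrix $(1-2d_{ij})$ limits how many pure agents can be going bankrupt at about the same time. Their long-run waste is therefore at most $2^m$ for every population size and every choice of strategies. For fixed bankruptcy level and reversal probability it is also $O(2^{2m/3})$. With random histories in the reduced strategy space it is at most $2^{m/2}$, which is typically the best possible order when $N\ge2^m$. The same argument supports the diagnosis of [2] for the adaptive game. With random strategies and $N/2^m$ large, small private mutations of the selection rule are enough to make the waste bounded independently of $N$.

Three questions remain open. We do not know whether the exponent $2/3$ can be lowered to $1/2$ for real histories. We have no polynomial bound on the transient of the pure game outside the reduced space. Finally, our argument does not reach the reflecting mutation rule of [2], under which mixed genes recur for ever. A randomizing agent's own coin affects the outcome, and his threshold is then no longer a martingale.

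## References

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997); **256**, 514 (1998).

[2] R. D'hulst and G. J. Rodgers, *The Hamming distance in the minority game*, Physica A **270** (1999), arXiv:adap-org/9902001.

[3] A. Cavagna, Phys. Rev. E **59**, R3783 (1999).

[4] N. F. Johnson, P. M. Hui, R. Jonson and T. S. Lo, Phys. Rev. Lett. **82**, 3360 (1999).

[5] T. S. Lo, S. W. Lim, P. M. Hui and N. F. Johnson, *Evolutionary minority game with heterogeneous strategy distribution*, arXiv:cond-mat/0006122.

[6] B. Yuan and K. Chen, *Evolutionary dynamics and the phase structure of the minority game*, arXiv:cond-mat/0402300.

[7] G. Reents, R. Metzler and W. Kinzel, *A new stochastic strategy for the minority game*, arXiv:cond-mat/0007351.

[8] M. Marsili, D. Challet and R. Zecchina, Physica A **280**, 522 (2000).

[9] R. M. Starr, Econometrica **37**, 25 (1969); I. Bárány and V. S. Grinberg, Linear Algebra Appl. **41**, 1 (1981).

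[10] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–81).

[11] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

[12] L. Devroye, G. Lugosi and G. Neu, *Prediction by random-walk perturbation*, arXiv:1302.5797.

[13] K. Y. M. Wong, S. W. Lim and Z. Gao, Phys. Rev. E **71**, 066103 (2005).

[14] K. Ball, *Cube slicing in $\mathbb R^n$*, Proc. Amer. Math. Soc. **97**, 465 (1986).

[15] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
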